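# Semantic Treewidth Under Weakly Acyclic and Weakly Sticky Constraints Is Computable Within a Factor of Two, and No Better

Claude

*Autonomous unpublished manuscript*

## Abstract

The semantic width of a conjunctive query (CQ) under a set of constraints is the least width of a CQ that is equivalent to it on all instances satisfying the constraints. Barceló, Gottlob and Pieris proved that semantic acyclicity is undecidable under full tuple-generating dependencies (tgds). This excludes exact optimization for every class of constraints that contains Datalog. We determine how close to the optimum an algorithm can get.

For constant-free queries and constraints, we give an algorithm that always halts and returns an equivalent CQ of at most twice the semantic width. It applies to weakly acyclic sets of tgds with arbitrary equality-generating dependencies (egds), and to weakly sticky sets of tgds. It works for treewidth, generalized hypertree width and fractional hypertree width.

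For treewidth the guarantee is optimal at every value. For each $k\ge1$ there is a fixed set of full tgds under which no algorithm can distinguish semantic treewidth at most $k$ from semantic treewidth $2k$.

We prove no time bound for the factor-two algorithm. For full tgds and egds we give a second algorithm, running in doubly exponential time, whose error is additive and depends only on the width of the dependencies.

## 1. Introduction

Width is the main structural guarantee of efficient evaluation for conjunctive queries (CQs). Acyclic Boolean CQs take linear time [22]. Boolean CQs of bounded treewidth (tw), generalized hypertree width (ghw) or fractional hypertree width (fhw) take polynomial time, with the width in the exponent [15]. An optimizer should therefore look for an equivalent query of least width. Without constraints, the core of the query is one [9, 10]. Constraints can lower the width much further.

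**Example 1.** The query
$$\exists\bar x\ \Big(\bigwedge_{i\le n}\mathtt{Type}_i(x_i)\ \wedge\bigwedge_{i<j\le n}\mathtt{Before}(x_i,x_j)\Big)$$
asks for $n$ events of given types in a given order. It is a core of treewidth $n-1$. If the database satisfies the full tgd $\mathtt{Before}(x,y),\mathtt{Before}(y,z)\to\mathtt{Before}(x,z)$, then only the atoms with $j=i+1$ are needed, and the treewidth drops to $1$. ∎

Write $p\equiv_\Sigma q$ if $p$ and $q$ agree on all instances that satisfy $\Sigma$. For $\omega\in\{\mathrm{tw},\mathrm{ghw},\mathrm{fhw}\}$, the *semantic width* of $q$ is
$$\omega_\Sigma(q)=\inf\{\omega(p): p\equiv_\Sigma q\}.$$
The task is the following.

> **PROBLEM:** Width Minimization
>
> **INPUT:** A CQ $q$ and a finite set $\Sigma$ of constraints.
>
> **OUTPUT:** A CQ $p\equiv_\Sigma q$ of width $\omega_\Sigma(q)$.

**Exact optimization.** Barceló, Gottlob and Pieris [4] studied semantic acyclicity, which is the question whether $\mathrm{ghw}_\Sigma(q)=1$. They proved it decidable for guarded, non-recursive and sticky tgds. They also proved it undecidable for full tgds, even though containment is decidable there. The journal version with Figueira [3] extends the positive results to larger widths and adds undecidability for egds. Further decidable cases concern unary functional dependencies [13] and frontier-guarded tgds [2]. Carmeli, Lutz and Przybyłko [7] study linear-time evaluation under tgds directly.

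The undecidability result applies to every class that contains the full tgds. Among these are the weakly acyclic sets, which are standard in data exchange [12], and the weakly sticky sets [6]. It concerns only the exact optimum, however, and leaves two questions.

*Approximability:* Can an algorithm always find an equivalent query whose width is bounded in terms of the optimum?

*Threshold:* If so, what is the best possible bound?

An enumeration of equivalent queries eventually meets an optimal one. The difficulty is knowing when to stop, so the algorithm must be able to prove lower bounds on the semantic width.

**Contributions.** All results are for constant-free queries and dependencies.

*Upper bound:* Let $\Sigma$ be a weakly acyclic set of tgds together with arbitrary egds, or a weakly sticky set of tgds. For each of the three measures, we compute a number $k$ and a CQ $p\equiv_\Sigma q$ with
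$$k\le\omega_\Sigma(q)\le\omega(p)\le 2k$$
(Theorem 10). The factor does not depend on the query, the arities or the size of the rules.

*Lower bound:* For every $k\ge1$ there is a fixed set of full tgds under which semantic treewidth at most $k$ cannot be distinguished from semantic treewidth $2k$ (Theorem 2). So $2k$ is exactly the best treewidth that can be guaranteed when the optimum is at most $k$. For ghw, the undecidability result of [4] already excludes every factor below two. We make no optimality claim for fhw.

*An elementary algorithm:* The proof of the upper bound gives no running time. For full tgds and egds, we obtain in doubly exponential time an additive error that depends only on the width of the individual dependencies (Theorem 14).

**The method and its sources.** Take an instance of width $k$, and consider the facts about its elements that become derivable in some extension of width $2k$. We show that these facts survive when repetitions are cut out of the paths of the decomposition. By Higman's lemma they are then definable in monadic second-order logic (MSO). Hence either an equivalent query of width $2k$ exists, or an MSO-definable invariant proves that none of width $k$ exists.

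Searching for a regular invariant whose existence follows from Higman's lemma is a technique from the verification of unreliable channels [1, 8, 19]. The closest result on queries is due to Romero, Barceló and Vardi [20], who pass from semantic treewidth $k$ to treewidth $2k+1$ for unions of conjunctive two-way regular path queries. In that setting the loss is avoidable, since Figueira and Morvan [14] decide the exact problem. Shortening the long paths of a decomposition, as we do, is also central to their proof.

**Finite vs. infinite instances.** As in [4], equivalence refers to all instances, finite or not. For weakly acyclic sets with egds the chase terminates, so our results for these sets, including the lower bound, hold equally over finite databases.

**Organization.** Section 2 fixes notation, and Section 3 proves the lower bound. Section 4 gives a criterion that yields the factor two, and Section 5 verifies it for the two classes. Section 6 treats additive error and free variables. Section 7 lists open problems.

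## 2. Preliminaries

**Instances and queries.** An *instance* consists of a domain and a set of atoms over it. An element that occurs in no atom is *isolated*. We write $I\to J$ if there is a homomorphism from $I$ to $J$.

Queries and dependencies use relation symbols of positive arity and no constants. Until Section 6.2 all CQs are Boolean. We identify a CQ with a finite instance that has at least one atom and no isolated element. The schema consists of the symbols in $q$ and $\Sigma$.

**Dependencies.** A *tgd* has the form $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, where the body $\phi$ and the head $\psi$ are nonempty conjunctions of atoms. The shared variables $\bar x$ form its *frontier*. The tgd is *full* if $\bar z$ is empty. An *egd* has the form $\phi(\bar x)\to x_i=x_j$.

For finite instances $p$ and $q$, we write $p\subseteq_\Sigma q$ if every model $M$ of $\Sigma$ with $p\to M$ also has $q\to M$.

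**Weak acyclicity.** The *position graph* of $\Sigma$ has the argument positions of the schema as nodes. For each tgd and each body position $\pi$ of a frontier variable $x$, it has an ordinary edge from $\pi$ to every head position of $x$. It also has a *special* edge from $\pi$ to every position of an existential variable of that tgd.

The *rank* of a position is the supremum of the number of special edges on paths ending there. Finite ranks are at most the number $d$ of positions. The tgds of $\Sigma$ are *weakly acyclic* if all ranks are finite. In that case, also in the presence of egds, the standard chase of a finite instance $p$ terminates in a model $\mathit{chase}(p,\Sigma)$, and $p\subseteq_\Sigma q$ iff $q\to\mathit{chase}(p,\Sigma)$ [12].

**Weak stickiness.** The marking procedure of [6] leaves some body variables of the tgds *unmarked*. We use only two properties of an unmarked variable $x$ of a tgd $\tau$:

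1. The variable $x$ occurs in every head atom $\alpha$ of $\tau$.
2. If a body atom $\beta$ of some tgd has the same relation symbol as such an $\alpha$, then some position that holds $x$ in $\alpha$ holds an unmarked variable in $\beta$.

A variable is *repeated* if it occurs more than once in the body of its tgd. A set of tgds is *weakly sticky* if every repeated variable is unmarked or has a body occurrence at a position of finite rank.

**The Skolem chase.** Replace each existential variable $z$ by a term $f_z(\bar x)$ in the frontier of its tgd. For a set $\Sigma$ of tgds, let $\mathit{sk}(p)$ be the possibly infinite closure of $p$ under the resulting rules. Then $p\subseteq_\Sigma q$ iff $q\to\mathit{sk}(p)$ [17]. Elements and nullary terms have depth $0$.

**Width.** A *tree decomposition* of an instance is a tree of bags in which every atom lies within some bag, and the bags containing any given element form a nonempty subtree. For a CQ $p$ and a set $X$ of its elements, the *cost* $\mu_p(X)$ is:

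- for tw, the number $\max(|X|-1,0)$;
- for ghw, the least number of atoms of $p$ that cover $X$;
- for fhw, the least weight of a fractional cover of $X$ by atoms of $p$.

The width $\omega(p)$ is the minimum, over all decompositions, of the largest cost of a bag. Costs are monotone, and $\mu_{p'}(h(X))\le\mu_p(X)$ for every homomorphism $h:p\to p'$. If $X$, $Y$ and $Z$ have cost at most $k$, then
$$X\ne Y\quad\Longrightarrow\quad\mu_p\big((X\cap Y)\cup Z\big)\le 2k.\tag{$\dagger$}$$
For ghw and fhw this is subadditivity. For tw it follows from $|X\cap Y|\le k$ and $|Z|\le k+1$.

**Datalog.** A *Datalog program* $\Gamma$ is a finite set of rules, each with one head atom and no existential variables. It may use auxiliary symbols, including nullary ones. A head variable that is absent from the body ranges over the domain.

We write $\Gamma(I)$ for the closure of $I$ under $\Gamma$. Every homomorphism $I\to J$ is also a homomorphism $\Gamma(I)\to\Gamma(J)$. An induced subinstance of an instance closed under $\Gamma$ is again closed.

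## 3. Semantic Width with Full TGDs

We first describe by labelled trees the queries that map to a given one. We then prove the lower bound.

### 3.1 Queries as Labelled Trees

The following is a form of the unravelling familiar from existential pebble games [10]. Let $A$ be a CQ. An *$A$-tree* is a finite undirected tree $T$ whose nodes $t$ carry labels $\lambda(t)\subseteq\mathit{dom}(A)$. Its *cost* is $\max_t\mu_A(\lambda(t))$.

For $a\in\lambda(t)$, let $[t,a]$ be the pair consisting of $a$ and the connected component of $t$ among the nodes whose label contains $a$. These pairs are the elements of an instance $I(T)$. Its atoms are
$$R([t,a_1],\dots,[t,a_r])\qquad\text{for }R(a_1,\dots,a_r)\in A\text{ with }a_1,\dots,a_r\in\lambda(t).$$
The *projection* $[t,a]\mapsto a$ is a homomorphism $I(T)\to A$. The sets $\{[t,a]:a\in\lambda(t)\}$ form a tree decomposition of $I(T)$.

**Lemma 1.**

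*(a) If a CQ $p$ maps to $A$, then $p\to I(T)$ for some $A$-tree $T$ of cost at most $\omega(p)$.*

*(b) Given an $A$-tree $T$ such that $I(T)$ has an atom, one can compute a CQ $p$ with $I(T)\to p\to A$ whose width is at most the cost of $T$.*

*Proof.* (a) Let $h:p\to A$. Replace each bag $X$ of an optimal decomposition of $p$ by $h(X)$. Send a variable $x$ to $[t,h(x)]$, where $t$ is any node whose bag contains $x$. These nodes are connected, so the map is well defined. It preserves atoms because every atom lies within a bag.

(b) For tw, delete the isolated elements of $I(T)$. For ghw and fhw, attach to each node $t$ one new leaf for every atom $\alpha$ of $A$, labelled with the elements of $\alpha$. Let $p$ be the instance of the enlarged tree. An integral or fractional cover of $\lambda(t)$ in $A$ lifts, through the leaves at $t$, to a cover of the bag of $t$ in $p$. Each new bag has cost $1$, which is at most the cost of $T$. ∎

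### 3.2 Undecidability Below Twice the Optimum

**Theorem 2.** *For every $k\ge1$ there are a finite set $\Sigma_k$ of full tgds, each with at most $5k+3$ variables, and a computable sequence of CQs $q_n$ with the following properties. For each $n$, either $\mathrm{tw}_{\Sigma_k}(q_n)\le k$ or $\mathrm{tw}_{\Sigma_k}(q_n)=2k$. It is undecidable, given $n$, which case holds.*

Fix a deterministic two-counter machine $M$ for which halting from the configuration $(s_0,n,0)$ is undecidable [18].

In the rules below, $\bar z=(z_0,\dots,z_{2k})$, while $\bar o,\bar x,\bar y$ are $k$-tuples. The symbol $E$ has arity $k+1$. We write $\bar x\triangleright\bar x'$ for the atom $E(x_0,\dots,x_k)$, where $\bar x=(x_0,\dots,x_{k-1})$ and $\bar x'=(x_1,\dots,x_k)$. A counter is stored as a $k$-tuple, and its value is its distance from the origin $\bar o$.

The first rules recognize nonnegative values and load the input:
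$$\begin{aligned}
N_0(z_0),\dots,N_{2k}(z_{2k}),\ \bar o\triangleright\bar o'&\to \mathit{Num}(\bar z,\bar o,\bar o)\\
\mathit{Num}(\bar z,\bar o,\bar x),\ \bar x\triangleright\bar x'&\to \mathit{Num}(\bar z,\bar o,\bar x')\\
\mathit{Num}(\bar z,\bar o,\bar o),\ \mathit{First}(j)&\to \mathit{Load}(\bar z,\bar o,\bar o,j)\\
\mathit{Load}(\bar z,\bar o,\bar x,j),\ \mathit{Next}(j,j'),\ \bar x\triangleright\bar x'&\to \mathit{Load}(\bar z,\bar o,\bar x',j')\\
\mathit{Load}(\bar z,\bar o,\bar x,j),\ \mathit{Last}(j)&\to C_{s_0}(\bar z,\bar o,\bar x,\bar o).
\end{aligned}$$
If state $s$ increments the first counter and moves to $s'$, we add
$$C_s(\bar z,\bar o,\bar x,\bar y),\ \bar x\triangleright\bar x'\to C_{s'}(\bar z,\bar o,\bar x',\bar y).$$
If $s$ moves to $s'$ when the first counter is zero, and otherwise decrements it and moves to $s''$, we add
$$\begin{aligned}
C_s(\bar z,\bar o,\bar o,\bar y)&\to C_{s'}(\bar z,\bar o,\bar o,\bar y)\\
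C_s(\bar z,\bar o,\bar x',\bar y),\ \bar x\triangleright\bar x',\ \mathit{Num}(\bar z,\bar o,\bar x)&\to C_{s''}(\bar z,\bar o,\bar x,\bar y).
\end{aligned}$$
The second counter is treated symmetrically. Finally, with indices modulo $2k+1$, we add
$$C_{\mathit{halt}}(\bar z,\bar o,\bar x,\bar y)\to \mathit{Halt}(\bar z),\qquad \mathit{Halt}(\bar z)\to E(z_i,\dots,z_{i+k})\quad(0\le i\le 2k).$$
This completes $\Sigma_k$. The query $q_n$ has the atoms
$$\mathit{Halt}(v_0,\dots,v_{2k}),\quad N_i(v_i)\ \ (0\le i\le2k),$$
$$\mathit{First}(j_0),\quad \mathit{Next}(j_l,j_{l+1})\ \ (0\le l<n),\quad \mathit{Last}(j_n).$$
Its treewidth is $2k$.

Let $A=\mathit{chase}(q_n,\Sigma_k)$. Every $\mathit{Num}$, $\mathit{Load}$, $C_s$ or $\mathit{Halt}$ atom of $A$ begins with $v_0,\dots,v_{2k}$. The $E$-atoms of $A$ are exactly the atoms $E(v_i,\dots,v_{i+k})$. The other relations are as in $q_n$.

The $E$-atoms of $A$ run around a cycle. The next lemma shows that distances are nevertheless well defined below treewidth $2k$. A *window* of an $A$-tree is a tuple $([t,v_i],\dots,[t,v_{i+k-1}])$, and we say that this window is *present at* $t$.

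**Lemma 3.** *If all labels of an $A$-tree $T$ have at most $2k$ elements, then there is an integer function $\mathit{ht}$ on its windows such that $\mathit{ht}(\bar x')=\mathit{ht}(\bar x)+1$ for every atom $\bar x\triangleright\bar x'$ of $I(T)$.*

*Proof.* A proper subset of the cycle $v_0,\dots,v_{2k}$ has at most one maximal interval with $k$ or more elements. Indeed, two such intervals and the two gaps between them would need $2k+2$ elements.

Every label omits some $v_i$. Hence the windows present at a node project into a single interval, and we can number them consecutively along that interval. This numbering is determined up to an additive constant.

Root $T$ and fix the constants from the top down. Let $s$ be the parent of $t$. The windows present at both nodes project into a single interval of $\lambda(s)\cap\lambda(t)$. The two numberings therefore differ by a constant on these windows, and we shift the numbering at $t$ to agree with the one at $s$.

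The nodes at which a given window is present form a subtree, so the numberings combine into one function. The two windows of an $E$-atom are consecutive at a node that generates the atom. ∎

*Proof of Theorem 2.* Suppose that $M$ halts on $n$, with counters never exceeding $L$. Obtain $p$ from $q_n$ by replacing the $\mathit{Halt}$ atom with the atoms $E(e_l,\dots,e_{l+k})$ for $0\le l\le L$, on fresh variables. Then $\mathrm{tw}(p)=k$. Sending $e_l$ to $v_{l\bmod(2k+1)}$ gives $p\to A$.

If $(e_l,\dots,e_{l+k-1})$ represents the number $l$, the rules follow the run of $M$ on $p$ and derive $\mathit{Halt}(v_0,\dots,v_{2k})$. Thus $p\equiv_{\Sigma_k}q_n$.

Conversely, suppose that $p\equiv_{\Sigma_k}q_n$ and $\mathrm{tw}(p)<2k$. By Lemma 1(a), $p\to I(T)$ for an $A$-tree whose labels have at most $2k$ elements. The chase of $I(T)$ therefore contains a $\mathit{Halt}$ atom.

The instance $I(T)$ itself has no $\mathit{Num}$, $\mathit{Load}$, $C_s$ or $\mathit{Halt}$ atom, since each of these needs $2k+1$ elements in one label. In particular, no $E$-atom is added before the first $\mathit{Halt}$ atom.

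Take $\mathit{ht}$ from Lemma 3. In every atom derived before the first $\mathit{Halt}$ atom, the tuples $\bar o,\bar x,\bar y$ are windows. By induction on the derivation:

- If $\mathit{Num}(\bar z,\bar o,\bar x)$ is derived, then $\mathit{ht}(\bar x)\ge\mathit{ht}(\bar o)$.
- If $\mathit{Load}(\bar z,\bar o,\bar x,j)$ is derived, then $j$ projects to $j_l$, where $l=\mathit{ht}(\bar x)-\mathit{ht}(\bar o)$.
- If $C_s(\bar z,\bar o,\bar x,\bar y)$ is derived, then $(s,\ \mathit{ht}(\bar x)-\mathit{ht}(\bar o),\ \mathit{ht}(\bar y)-\mathit{ht}(\bar o))$ occurs in the run of $M$ on $n$.

For the last item, the zero rule applies only when the counter tuple equals $\bar o$, so its value is zero. In the decrement rule, the $\mathit{Num}$ atom ensures that the old value is positive. Since a $C_{\mathit{halt}}$ atom is derived, $M$ halts on $n$.

So $\mathrm{tw}_{\Sigma_k}(q_n)$ is at most $k$ if $M$ halts on $n$, and is exactly $2k$ otherwise. ∎

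**Corollary 4.** *Let $k\ge1$. No algorithm returns a $\Sigma_k$-equivalent CQ for every input $q$ and achieves treewidth at most $2k-1$ whenever $\mathrm{tw}_{\Sigma_k}(q)\le k$.*

## 4. Datalog Presentations

We now isolate a criterion that makes the bound $2k$ attainable. It asks for finite descriptions of the two containments that make up equivalence. Fix one of the three measures $\omega$.

**Definition 1 (Datalog presentation).** A *Datalog presentation* of $(q,\Sigma)$ consists of a CQ $A$, a Datalog program $\Gamma$, and a finite set $G$ of conjunctions of atoms, such that:

- **(P1)** $q\subseteq_\Sigma A$.
- **(P2)** For every CQ $p\equiv_\Sigma q$ there is a CQ $p'\equiv_\Sigma q$ with $p'\to A$ and $\omega(p')\le\omega(p)$.
- **(P3)** For every finite instance $p$ over the schema, $p\subseteq_\Sigma q$ iff some $g\in G$ maps into $\Gamma(p)$. ∎

**Theorem 5.** *Given a Datalog presentation of $(q,\Sigma)$, one can compute a number $k$ and a CQ $p\equiv_\Sigma q$ such that $k\le\omega_\Sigma(q)\le\omega(p)\le2k$.*

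Fix a presentation for the remainder of this section. Call an $A$-tree $T$ *good* if $I(T)\subseteq_\Sigma q$. By (P3), goodness is decidable.

**Lemma 6.** *The semantic width $\omega_\Sigma(q)$ is the least cost of a good $A$-tree. From a good tree one can compute a CQ $p\equiv_\Sigma q$ whose width is at most the cost of the tree.*

*Proof.* Let $p\equiv_\Sigma q$. By (P2) and Lemma 1(a), some $p'\equiv_\Sigma q$ maps to $I(T)$ for a tree $T$ of cost at most $\omega(p)$. This tree is good.

Conversely, if $T$ is good, then $I(T)$ has an atom, and Lemma 1(b) gives a CQ $p$ with $I(T)\to p\to A$. The first map yields $p\subseteq_\Sigma q$. The second, together with (P1), yields $q\subseteq_\Sigma p$. The least cost exists because $\mu_A$ takes finitely many values. ∎

### 4.1 Facts Derivable at Twice the Width

A *morphism* of $A$-trees is a map $f$ on nodes such that:

1. $\lambda(t)\subseteq\lambda(f(t))$ for every node $t$; and
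2. $[f(s),a]=[f(t),a]$ whenever $s$ and $t$ are adjacent and $a\in\lambda(s)\cap\lambda(t)$.

A morphism induces the homomorphism $[t,a]\mapsto[f(t),a]$ between the corresponding instances. The second condition holds automatically if $f(s)$ and $f(t)$ are equal or adjacent.

An *extension* of $T$ is an $A$-tree that contains $T$ as a labelled subtree. Distinct elements of $I(T)$ stay distinct in an extension, so we regard them as elements of the larger instance. Finitely many extensions of $T$ can be glued along $T$ into one tree that extends them all.

Fix $k$, and call an $A$-tree *narrow* if its cost is at most $k$. For narrow $T$, let $F(T)$ be the set of atoms over the elements of $I(T)$ that belong to $\Gamma(I(T'))$ for some extension $T'$ of cost at most $2k$. Our aim is to show that $F(T)$ is MSO-definable in $T$.

Fix a relation symbol $R$ of arity $r\ge1$ and a tuple $\bar a\in\mathit{dom}(A)^r$. A *pointed tree* is a narrow tree $T$ with distinguished nodes $t_1,\dots,t_r$ such that $a_i\in\lambda(t_i)$. It is *positive* if
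$$R([t_1,a_1],\dots,[t_r,a_r])\in F(T).$$
Its *span* is the least subtree containing $t_1,\dots,t_r$, with the same distinguished nodes.

A pointed tree is positive iff its span is. In one direction, every extension of $T$ extends the span. In the other, an extension of the span can be glued to $T$ along the span.

The *corners* of a span are its distinguished nodes and its nodes of degree at least three. Its *corridors* are the paths between consecutive corners, oriented away from $t_1$. Contracting each corridor to an edge gives the *shape* of the span, which retains the labels of the corners and the distinguished nodes. All leaves are distinguished, so there are finitely many shapes.

A corridor $u_0,\dots,u_m$ spells the word
$$(\lambda(u_0),\lambda(u_1))\ (\lambda(u_1),\lambda(u_2))\ \cdots\ (\lambda(u_{m-1}),\lambda(u_m))$$
over the finite alphabet of pairs of labels. For spans $P$ and $P'$, write $P\preceq P'$ if they have the same shape and each corridor word of $P$ is a subsequence of the corresponding word of $P'$.

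**Lemma 7.** *If $P\preceq P'$ and $P'$ is positive, then $P$ is positive.*

*Proof.* We build an extension of $P$ of cost at most $2k$, and a morphism $f$ from $P'$ into it that preserves the distinguished nodes.

The subsequence embeddings select, for every edge of $P$, an edge of $P'$ with the same pair of labels. Deleting the selected edges splits $P'$ into one connected piece $P'_u$ for each node $u$ of $P$.

Call a node of $P'_u$ an *anchor* if its label is $\lambda(u)$. The endpoints of selected edges are anchors, and so are the corners. The remaining nodes of $P'_u$ therefore form maximal paths $w_1,\dots,w_m$ inside corridors, each with an anchor of $P'_u$ next to either end.

Let $f$ send all anchors of $P'_u$ to $u$. For each path $w_1,\dots,w_m$ as above, put
$$Z=\lambda(w_m)\cap\lambda(u).$$
Attach a new path $\tilde w_1,\dots,\tilde w_m$ to $P$, with $\tilde w_1$ adjacent to $u$, and set
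$$\lambda(\tilde w_i)=\lambda(w_i)\cup Z,\qquad f(w_i)=\tilde w_i.$$
Since $\lambda(w_m)\ne\lambda(u)$, the new labels have cost at most $2k$ by $(\dagger)$.

The map $f$ sends the endpoints of each edge to equal or adjacent nodes, except possibly for the edge from $w_m$ to the anchor that follows it. The labels of these two nodes intersect in $Z$. This set is contained in $\lambda(u)$ and in every $\lambda(\tilde w_i)$, so $[\tilde w_m,a]=[u,a]$ for all $a\in Z$. Hence $f$ is a morphism.

Now let $T'$ be an extension witnessing that $P'$ is positive. Each component of $T'-P'$ hangs from one node $w$ of $P'$. Attach a copy of it at $f(w)$.

This gives an extension $T''$ of $P$ of cost at most $2k$, and $f$ extends to a morphism $T'\to T''$. The induced homomorphism $\Gamma(I(T'))\to\Gamma(I(T''))$ shows that $P$ is positive. ∎

We view narrow trees as structures with an edge relation and one unary predicate for each label.

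**Proposition 8.** *For every $R$ and $\bar a$ there is an MSO formula that holds in a pointed tree iff the tree is positive.*

*Proof.* By Higman's lemma [16], the subsequence order on words over a finite alphabet is a well-quasi-order. Finite products and finite disjoint unions of well-quasi-orders are well-quasi-orders, so $\preceq$ is one.

By Lemma 7, the spans that are not positive form an upward closed set. This set is therefore generated by finitely many spans $P_1,\dots,P_l$. A pointed tree is positive iff no $P_i$ lies below its span.

For a fixed $P_i$, the condition that it lies below the span is expressible in MSO. One quantifies over the corners and the selected edges, and specifies their labels and their order along the corridors. This uses only equality, adjacency and the MSO-definable relation "$u$ lies on the path from $v$ to $w$". ∎

A nullary atom belongs to $F(T)$ either for all narrow $T$ or for none, because a witnessing tree can be joined to any $T$ by an edge. It too is therefore defined by an MSO sentence.

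### 4.2 Certificates

Proposition 8 does not tell us how to compute the formulas. We can, however, recognize formulas that serve the same purpose.

Consider a family of MSO formulas $\varphi_{R,\bar a}(t_1,\dots,t_r)$, one for each relation symbol $R$ of the presentation and each tuple $\bar a$ over $A$ of matching length. For narrow $T$, let $J(T)$ be the instance on the domain of $I(T)$ with the atoms
$$R([t_1,a_1],\dots,[t_r,a_r])\qquad\text{such that }a_i\in\lambda(t_i)\text{ and }T\models\varphi_{R,\bar a}(t_1,\dots,t_r).$$
The family is a *$k$-certificate* if, for every narrow $T$:

1. $I(T)\subseteq J(T)$;
2. $J(T)$ is closed under $\Gamma$; and
3. no $g\in G$ maps into $J(T)$.

**Lemma 9.**

*(a) It is decidable whether a given family is a $k$-certificate.*

*(b) If a $k$-certificate exists, then no good tree has cost at most $k$.*

*(c) If no good tree has cost at most $2k$, then a $k$-certificate exists.*

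*Proof.* (a) We have $[s,a]=[t,b]$ iff $a=b$ and every label on the path from $s$ to $t$ contains $a$. This is expressible in MSO. Hence first-order statements about $I(T)$ and $J(T)$ translate effectively into MSO statements about $T$. The three conditions become one MSO sentence, and validity of MSO sentences over finite labelled trees is decidable [11, 21].

(b) The first two conditions give $\Gamma(I(T))\subseteq J(T)$ for every narrow $T$. By the third condition and (P3), $T$ is not good.

(c) Use the formulas of Proposition 8 and the sentences for nullary atoms, so that $J(T)=F(T)$. Let $T$ be narrow. Choose a witnessing extension for each of the finitely many atoms of $F(T)$, and glue these into an extension $T'$ of cost at most $2k$.

Then $F(T)$ is exactly the subinstance of $\Gamma(I(T'))$ induced by the elements of $I(T)$. It contains $I(T)$ and is closed under $\Gamma$. If some $g\in G$ mapped into it, then $T'$ would be good, contrary to the assumption. ∎

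*Proof of Theorem 5.* Go through the finitely many values $k$ of $\mu_A$ in increasing order. For each value, search in parallel for a good tree of cost at most $2k$ and for a $k$-certificate. Both searches are effective, and by Lemma 9(c) at least one succeeds.

If a certificate is found first, move to the next value. This cannot happen at the largest value, since some good tree exists.

If a good tree is found first, output $k$ and the CQ $p$ that Lemma 6 computes from the tree. All smaller values have certificates, so $k\le\omega_\Sigma(q)$ by Lemmas 6 and 9(b). Moreover $p\equiv_\Sigma q$ and $\omega(p)\le2k$. ∎

## 5. Weak Acyclicity and Weak Stickiness

Our main result follows from Theorem 5 and the two propositions of this section.

**Theorem 10.** *Let $\omega\in\{\mathrm{tw},\mathrm{ghw},\mathrm{fhw}\}$. There is an algorithm that takes a CQ $q$ and a finite set $\Sigma$, both constant-free, where $\Sigma$ is*

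- *a weakly acyclic set of tgds together with any set of egds, or*
- *a weakly sticky set of tgds,*

*and returns a number $k$ and a CQ $p\equiv_\Sigma q$ with $k\le\omega_\Sigma(q)\le\omega(p)\le2k$.*

Both constructions use rules whose variables range over terms of depth at most $d$. The terms are built from the elements of the input with finitely many function and constant symbols.

Such rules can be written in plain Datalog. A term is determined by the tuple of elements at its leaves and by its *form*, in which these elements are replaced with placeholders. There are finitely many forms. We take one predicate for each relation symbol and tuple of forms, and one rule for each admissible assignment of forms to variables. In the same way, a query over terms becomes a finite set $G$.

### 5.1 Weak Acyclicity

The next construction follows the usual simulation of the chase by Skolem terms and an equality predicate; compare [17].

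**Proposition 11.** *A Datalog presentation of $(q,\Sigma)$ is computable if $\Sigma$ consists of weakly acyclic tgds and arbitrary egds.*

*Proof.* Let $A=\mathit{chase}(q,\Sigma)$. Then (P1) holds, and (P2) holds with $p'=p$.

Let $\approx$ be a new binary symbol. For a conjunction $\phi$, obtain $\phi^\approx$ by replacing each occurrence of a variable $x$ with a fresh copy $x'$ and adding the atom $x\approx x'$. Over Skolem terms of depth at most $d$, the program $\Gamma$ has:

- the rule $\phi^\approx\to\alpha$ for every tgd with body $\phi$ and every Skolemized head atom $\alpha$ of that tgd;
- the rule $\phi^\approx\to x\approx y$ for every egd $\phi\to x=y$;
- the rules that make $\approx$ reflexive, symmetric and transitive.

Applications that would create a deeper term are omitted. The set $G$ represents $q^\approx$.

Suppose that $p$ maps to a model of $\Sigma$. Interpret the symbols $f_z$ by functions that choose witnesses in this model, and interpret $\approx$ by equality. Every derived atom is then true in the model. So a match of $q^\approx$ implies $p\subseteq_\Sigma q$.

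For the converse, follow a terminating chase of $p$. We assign a term $\nu(a)$ to each current element $a$ so that two invariants hold:

1. For each current atom $R(\bar a)$, the program derives an atom $R(\bar t)$ and the atoms $\nu(a_i)\approx t_i$.
2. The depth of $\nu(a)$ is at most the rank of every position at which $a$ occurs.

Initially $\nu$ is the identity. By the first invariant, a match $\theta$ of a conjunction $\phi$ gives a match of $\phi^\approx$ that sends each original variable $x$ to $\nu(\theta x)$.

In a tgd step, assign the term $f_z(\nu(\theta\bar x))$ to the element created for $z$. The special edges of the position graph give the second invariant for the new elements, and the ordinary edges give it for the frontier elements. In particular, the new terms have depth at most $d$, so the program derives the required head atoms.

In an egd step that merges $a$ and $b$, the program derives $\nu(a)\approx\nu(b)$. Assign the shallower of these two terms to the merged element. Both invariants are preserved.

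Thus $q\to\mathit{chase}(p,\Sigma)$ yields a match of $q^\approx$, which proves (P3). ∎

### 5.2 Weak Stickiness

Here the chase may be infinite, so both $A$ and $\Gamma$ need more work.

**Proposition 12.** *A Datalog presentation of $(q,\Sigma)$ is computable if $\Sigma$ is a weakly sticky set of tgds.*

Call a term *low* if it occurs in $\mathit{sk}(p)$ at a position of finite rank. If $f_z(\bar s)$ occurs at a position $\pi$, then each $s_i$ occurs at a position from which a path with a special edge leads to $\pi$. This follows by induction on the chase. Consequently, subterms of low terms are low, and low terms have depth at most $d$.

The proof rests on the property behind stickiness [6]: in a derivation of $q$, only boundedly many terms that are not low take part in joins. We give these terms names and replace the irrelevant ones by a wildcard.

Let $n$ be the number of variables of $q$, and let $K\subseteq\mathit{dom}(p)$. A *value* is one of the following:

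- a Skolem term over $K$ of depth at most $d$;
- the wildcard $*$;
- a constant $c_{j,z}$, where $1\le j\le n$ and $z$ is an existential variable of $\Sigma$.

A *plan* is a list of at most $n$ pairs, each consisting of a tgd and a tuple of values for its frontier. Let $p_K$ be obtained from $p$ by replacing every element outside $K$ with $*$.

Given a plan, we derive atoms from $p_K$ as follows. Let $\theta$ match the body of a tgd $\tau$ with frontier $\bar x$, and suppose that $\theta$ sends no repeated variable to $*$. Then we derive the head atoms. An existential variable $z$ receives $f_z(\theta\bar x)$ if this term is a value, and receives $*$ otherwise. If $(\tau,\theta\bar x)$ is the $j$th entry of the plan, we also allow a *naming step*. It is identical, except that an existential variable $z$ receives $c_{j,z}$ in place of $*$.

We say that $p_K$ is *accepted* if, for some plan, $q$ has a match in the derived atoms that avoids $*$.

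**Lemma 13.**

*(a) If $p_K$ is accepted, then $p\subseteq_\Sigma q$.*

*(b) Let $\eta:q\to\mathit{sk}(p)$. If $K$ contains every element of $p$ that is low or lies in the image of $\eta$, then $p_K$ is accepted.*

*Proof.* (a) We follow the derivation and interpret the constants $c_{j,z}$ by Skolem terms as they appear. We maintain that every derived atom has a *witness* in $\mathit{sk}(p)$, meaning an atom that agrees with it under this interpretation at all positions not holding $*$. The atoms of $p_K$ have witnesses in $p$.

In a derivation step, the witnesses of the body atoms form a match in $\mathit{sk}(p)$, because no repeated variable holds $*$. The head atoms produced by that match witness the result of an ordinary step.

At the first naming step for $j$, interpret each $c_{j,z}$ by the term that the match creates for $z$. Later naming steps for $j$ derive exactly the same atoms, so they need no new witnesses.

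A match of $q$ that avoids $*$ therefore gives $q\to\mathit{sk}(p)$.

(b) Let $Z$ be the set of terms in the image of $\eta$, and fix derivation trees for the atoms of $\eta(q)$. By the two properties of unmarked variables, a term bound to an unmarked variable in such a tree is passed on all the way to the root. It thus belongs to $Z$. By weak stickiness, every repeated variable in these trees is bound to a term that is low or belongs to $Z$.

List as $(\tau_j,\bar s_j)$ the pairs $(\tau,\bar s)$ such that $f_z(\bar s)\in Z$ for some existential variable $z$ of $\tau$. There are at most $n$ of them.

Define a map $\gamma$ from terms to values. It fixes the elements of $K$ and sends the other elements to $*$. For an existential variable $z$ of $\tau$, put
$$\gamma(f_z(\bar s))=\begin{cases}
f_z(\gamma\bar s)&\text{if this term is a value},\\
c_{j,z}&\text{otherwise, if }(\tau,\bar s)=(\tau_j,\bar s_j),\\
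*&\text{in the remaining cases.}
\end{cases}$$
Then $\gamma$ fixes all low terms and sends no term of $Z$ to $*$.

Use the plan with entries $(\tau_j,\gamma\bar s_j)$. The map $\gamma$ turns every application in the derivation trees into a permitted step, which is a naming step for the listed pairs. So $\gamma\circ\eta$ is a match of $q$ that avoids $*$. ∎

*Proof of Proposition 12.* Taking $K=\mathit{dom}(p)$, Lemma 13 shows that $p\subseteq_\Sigma q$ iff $p$ is accepted. Acceptance is expressed by rules over values. We record the tgds of the plan in the predicate names, and carry its values as extra arguments of every derived atom. The initial rules copy the input atoms for every plan, and the final query uses the same plan in all its atoms. This gives $\Gamma$ and $G$ satisfying (P3). The construction works for every CQ, so containment under $\Sigma$ is decidable.

Let $L$ be the number of Skolem terms of depth at most $d$ over the variables of $q$. Let $m$ be the number of relation symbols and $r$ their largest arity. Put
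$$b=m\,(L+n+r)^r.$$
Define $A$ as the disjoint union of all CQs $B$, up to isomorphism, that have at most $b$ atoms and satisfy $q\subseteq_\Sigma B$. Then $A$ is computable and (P1) holds.

For (P2), let $p\equiv_\Sigma q$, and choose $\eta:q\to\mathit{sk}(p)$ and $h:p\to\mathit{sk}(q)$. Let $K$ consist of the elements of $p$ that are low or lie in the image of $\eta$. The map $h$ extends to $\mathit{sk}(p)$, so it sends low elements to low terms of $\mathit{sk}(q)$. Hence $|h(K)|\le L+n$.

Obtain $p'$ from $p$ by giving each atom private copies of its elements outside $K$. Since $p'_K=p_K$, the two parts of Lemma 13 give $p'\subseteq_\Sigma q$. Since $p'\to p$, we also have $q\subseteq_\Sigma p'$.

To see that $\omega(p')\le\omega(p)$, intersect the bags of an optimal decomposition of $p$ with $K$. Then attach one leaf for each atom of $p'$, at a node whose bag contained the original atom. The largest cost does not increase.

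Finally, in $p'$ identify the elements of $K$ that have the same image under $h$. Among atoms that then differ only by a renaming of private elements, keep one. The resulting CQ $B$ has at most $b$ atoms, and $p'\to B\to\mathit{sk}(q)$. Thus $B$ is part of $A$, and $p'\to A$. ∎

## 6. Further Results

### 6.1 Additive Error in Elementary Time

For full dependencies, the search for certificates can be replaced by a bounded search. The error then depends on the rules.

Associate a CQ with each dependency. For a full tgd, take its body together with its head. For an egd, take its body with the two equated variables identified. Let $\omega(\Sigma)$ be the largest width of these CQs, and put
$$c_\Sigma=\begin{cases}\mathrm{tw}(\Sigma)+1&\text{for tw},\\ \omega(\Sigma)&\text{for ghw and fhw}.\end{cases}$$

**Theorem 14.** *Given a CQ $q$ and a nonempty finite set $\Sigma$ of full tgds and egds, both constant-free, one can compute in doubly exponential time a CQ $p\equiv_\Sigma q$ with $\omega(p)\le\omega_\Sigma(q)+c_\Sigma$.*

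*If the schema, $\Sigma$ and $k$ are fixed, then some set in NP contains every $q$ with $\omega_\Sigma(q)\le k$ and no $q$ with $\omega_\Sigma(q)>k+c_\Sigma$.*

The proof is in the appendix. For treewidth, an additive error must grow linearly with the width of the rules. Indeed, $\mathrm{tw}(\Sigma_k)\le5k+2$, and Corollary 4 excludes every error below $k$ for $\Sigma_k$.

### 6.2 Queries with Free Variables

The upper bounds extend to CQs with free variables, where width counts all variables and an answer tuple may repeat a variable.

Given $q(\bar x)$, add atoms $U_i(x_i)$ with fresh unary symbols and quantify all variables, obtaining a Boolean CQ $q^+$. Adding such atoms does not increase width, so $\omega_\Sigma(q^+)\le\omega_\Sigma(q)$.

Conversely, let $p\equiv_\Sigma q^+$. A match of $q^+$ in the chase of $p$ sends $U_i(x_i)$ to the image of some atom $U_i(y_i)$ of $p$. The variable $y_i$ also occurs in an atom of the original schema, since otherwise the chase would never place it in one.

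Delete all $U_i$-atoms from $p$ and take $\bar y$ as the answer tuple. The match shows that the resulting query is contained in $q$. The reverse containment holds because a homomorphism from $p$ to the chase of $q^+$ must send $y_i$ to the image of $x_i$. Deleting unary atoms does not increase width.

## 7. Conclusions

Width cannot be minimized exactly under full tgds, but the unavoidable loss is only a factor of two. For constant-free weakly acyclic sets with egds, and for weakly sticky sets, an equivalent query of at most twice the optimal width can always be computed. For treewidth this guarantee cannot be improved at any $k\ge1$.

Three problems remain open.

(i) We have no complexity bound for Theorem 10. Is the factor two attainable in elementary time?

(ii) For ghw, optimality of $2k$ is established only at $k=1$. The best guarantee at larger $k$, and for fhw, remains to be determined.

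(iii) Weakly guarded tgds have ExpTime-complete data complexity [5], so in general they have no Datalog presentation. We do not know whether their semantic width can be approximated at all.

## Appendix: Proof of Theorem 14

Use the presentation of Proposition 11. It has no function symbols, and $G=\{q^\approx\}$. Since $A\models\Sigma$, the instance $\Gamma(A)$ is $A$ with $\approx$ interpreted as equality.

**Lemma 15.** *The body and head of each rule of $\Gamma$ have a joint tree decomposition in which every bag is sent, by every match of the rule in $\Gamma(A)$, to a set of cost at most $\omega(\Sigma)$.*

*Proof.* For an axiom of $\approx$, use a single bag. Its image is one element.

For a rule that comes from a dependency, take an optimal decomposition of the associated CQ. Put each copy $x'$ into the bags that contain $x$. For an egd, put both equated variables, with their copies, into the bags of their identification.

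A match in $\Gamma(A)$ gives a variable and its copies the same value. As $A\models\Sigma$, it induces a homomorphism from the associated CQ to $A$. Homomorphisms do not increase cost. ∎

For an $A$-tree $S$, obtain $S^*$ by attaching to each node $t$ a leaf $t^*$ with label $\mathit{dom}(A)$. We say that $S$ *passes* if $q^\approx$ has a match in $\Gamma(I(S^*))$ that uses only elements of $I(S)$. Every good tree passes.

Let $n$ be the number of variables of $q^\approx$, and let $N$ be the number of labels of cost at most $k$.

**Lemma 16.** *If some tree of cost at most $k$ passes, then one with at most $2n(N+1)$ nodes does.*

*Proof.* Take a passing tree $S$ of cost at most $k$ with the fewest nodes. Mark at most $n$ nodes whose bags together contain the image of the match. We consider two ways to shrink $S$ to a tree $S'$. Each comes with a map $S^*\to S'^*$ that fixes all nodes not mentioned.

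- If $u$ is an unmarked leaf with neighbour $t$, delete $u$. Send $u$ and $u^*$ to $t^*$.
- Suppose that distinct nodes $s$ and $t$ have equal labels and lie on a path of unmarked nodes of degree two. Delete the nodes between them and merge $t$ into $s$. Send $t$ to $s$. Send $t^*$, the deleted nodes and their starred leaves to $s^*$.

In both cases labels are sent into supersets, and adjacent nodes go to equal or adjacent nodes. The map is therefore a morphism that fixes the marked nodes, so $S'$ passes. By minimality, neither case occurs.

Hence all leaves are marked, and fewer than $2n$ nodes are marked or have degree at least three. The other nodes form fewer than $2n$ paths, each with at most $N$ nodes. ∎

**Lemma 17.** *From a passing tree $S$ of cost at most $k$, one can construct a good tree $T$ of cost at most $k+c_\Sigma$.*

*Proof.* Fix a match showing that $S$ passes. For each of its atoms that is not in $I(S^*)$, fix a derivation tree of minimum depth.

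Replace each rule application $\theta$ in these trees by the decomposition of Lemma 15, labelling the node of a bag $X$ with $\theta(X)$. For each application below the root, join a node that holds its head to a node that holds the corresponding body atom of its parent.

We obtain a forest $D$ whose nodes $u$ carry sets $\chi(u)$ of elements of $I(S^*)$. The projection of each $\chi(u)$ to $A$ has cost at most $\omega(\Sigma)$.

Form $T$ by attaching to each node $t$ of $S$ a copy of every tree of $D$. Give the copy $(t,u)$ of $u$ the label
$$\lambda(t)\ \cup\ \{a:[t^*,a]\in\chi(u)\}.$$
The cost of $T$ is at most $k+c_\Sigma$.

For $e\in\chi(u)$, define an element $e^u$ of $I(T)$ as follows. If $e$ belongs to $I(S)$, put $e^u=e$. Otherwise $e=[t^*,a]$ for a unique $t$ and $a\notin\lambda(t)$, and we put $e^u=[(t,u),a]$. Two facts follow.

1. If $u$ and $u'$ are adjacent and both carry $e$, then $e^u=e^{u'}$.
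2. If an atom $\beta$ of $I(S^*)$ has all its elements in $\chi(u)$, then $\beta^u\in I(T)$.

For the second fact, write $\beta=R([t^*,a_1],\dots,[t^*,a_r])$ with $R(\bar a)\in A$. Every label in the copy of $D$ at $t$ contains $\lambda(t)$. Hence $[t^*,a_i]^u=[(t,u),a_i]$, whether or not $a_i\in\lambda(t)$. So $\beta^u$ is generated at the node $(t,u)$.

For each rule application $\theta$, put $\theta'(x)=\theta(x)^u$, where $u$ is any node of its decomposition whose bag contains $x$. This is well defined by the first fact.

By induction on the derivation, $\theta'$ is an application of the same rule in $\Gamma(I(T))$. Body atoms that lie in $I(S^*)$ are supplied by the second fact. Derived body atoms are supplied by the induction hypothesis, together with the first fact applied to the joining edge.

The atoms of the fixed match use only elements of $I(S)$, so the translation leaves them unchanged. Those that were derived thus belong to $\Gamma(I(T))$, and the others already belong to $I(S)$. Hence $T$ is good. ∎

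*Proof of Theorem 14.* Find the least value $k$ of $\mu_A$ for which some tree of cost at most $k$, within the size bound of Lemma 16, passes. Then $k\le\omega_\Sigma(q)$. Lemmas 17 and 6 give an equivalent CQ of width at most $k+c_\Sigma$.

The instance $A$ has no more elements than $q$, so $N$ and the candidate trees are at most exponential in size. Each candidate is tested in exponential time. Derivations of minimum depth have at most exponential depth. The search and the construction therefore take doubly exponential time.

If the schema, $\Sigma$ and $k$ are fixed, then labels of cost at most $k$ have bounded size, and $N$ is polynomial. We can guess $S$ and the match, and compute $\Gamma(I(S^*))$ in polynomial time. By Lemmas 16 and 17, the queries that have such a passing tree form the required set in NP. ∎
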